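# Lower bounds linear in the handicap for kernel-function based primal-dual algorithms for $P_*(\kappa)$ LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Ghami and Steihaug [*RAIRO-Oper. Res.* **44** (2010) 185–205] showed that the iteration bounds of kernel-function based algorithms for linear optimization hold for $P_*(\kappa)$ linear complementarity problems (LCPs) after multiplication by $1+2\kappa$. We ask whether a better step size can reduce this factor. Fix an eligible kernel function and any step size rule with Armijo decrease. Let $n$ be large, $\kappa\ge n^C$ and $\log(\kappa/\epsilon)\le cn$. Then an explicit LCP forces $\Omega(\kappa\sqrt{n/\log\kappa}\,\log(n/\epsilon))$ inner iterations, for small and for large updates. In this range a sharper form of the bound matches thirteen of their fourteen upper bounds, up to powers of $\log\kappa$. Under further conditions on the kernel function and the parameters, we also prove bounds linear in $\kappa$, up to logarithms, for exact line search and for arbitrary damped descent steps.

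**Keywords.** Interior-point method, kernel function, linear complementarity problem, handicap, line search, lower bound.

**Mathematics Subject Classification.** 65K05, 90C33, 90C51.

## 1. Introduction

Given a $P_*(\kappa)$ matrix $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1.1}$$

Kojima *et al.* [7] introduced this class and gave an interior-point method whose iteration bound is linear in $\kappa$. Peng *et al.* [12] treated it with self-regular barrier functions. El Ghami and Steihaug [5] and Lesaja and Roos [8] did so with the eligible kernel functions of Bai *et al.* [2]. Recently Ma, Végh and Vladu [9] showed that $O(n^{9/8}\sqrt{1+\kappa})$ Newton steps reduce the duality gap by a constant factor. So a linear dependence on $\kappa$ is not inherent in the problem.

The analysis in [5] suggests that it might not be inherent in the kernel-function algorithm either. By Lemma 4.2 of [5], the scaled directions exceed their size in linear optimization only by a factor $\sqrt{1+2\kappa}$. Yet the default step size, and with it every entry of Table 2 of [5], loses the full factor $1+2\kappa$. Can a line search recover the difference?

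Known lower bounds for interior-point methods mainly concern linear optimization. Todd and Ye [14] proved that a class of long-step methods may need $\Omega(n^{1/3})$ iterations. Powell [13] slowed down Karmarkar's algorithm with polygons that approximate a circle. The examples in [1,4] have central paths with many turns. We know of no earlier lower bound that is linear in $\kappa$ for the algorithm of [5] with a line search.

In this paper we show that the answer is negative. We construct one problem for each $n,\kappa,\epsilon$ with $n$ large and $\log((1+4\kappa)n/\epsilon)\le n/40$. The kernel function is fixed, the barrier update parameter is bounded away from $1$, and the threshold satisfies $1\le\tau=O(n)$.

- For $\kappa\ge n^C$, every rule with Armijo decrease needs $\Omega(\kappa\sqrt{n/\log\kappa}\,\log(n/\epsilon))$ inner iterations. For large updates the bound has an additional factor that depends on the kernel function (Theorem 6.1).
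- The same holds for exact line search with five of the seven kernel functions in [5]. It holds for the logarithmic kernel under extra restrictions on $\kappa$ and the parameters (Theorem 6.2).
- For small updates and $\kappa\ge C\log n$, any steps of size at most $1$ that do not increase the barrier function obey a bound linear in $\kappa$, up to a logarithm. For large updates this holds for five of the seven kernel functions when $\kappa\ge n^C$ (Theorem 6.3).
- For large updates with Armijo decrease and $\tau\le cn$, a bound for one outer iteration holds as soon as $\kappa$ exceeds a constant (Theorem 6.4).

In particular, the square-root dependence of [9] cannot be attained by these methods.

The construction contains Murty's triangular matrix [11]. We use it to imitate a curved constraint by repeated folding, an idea that we take from Powell [13] and from Ben-Tal and Nemirovski [3]. The resulting short steps are a form of the Maratos effect [10]. A step of size $\alpha$ removes an amount of order $\kappa\alpha^2$ from a few products $x_js_j$, while centering restores only an amount of order $\alpha$.

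Products and functions of vectors are taken componentwise. The all-one vector is $e$, the 2-norm is $\|\cdot\|$, and $g_W$ is the subvector of $g$ indexed by $W$. The letters $c$ and $C$ denote small and large positive constants that may change from line to line. They depend only on the kernel function and on the numbers $B$ and $\sigma$ of Section 2. We always assume $n\ge C$.

Section 2 describes the algorithm and Section 3 collects facts about kernel functions. Section 4 introduces the test problem and Section 5 studies the iterates on it. Section 6 derives the bounds, and Section 7 concludes.

## 2. Preliminaries

**Definition 2.1.** A matrix $M$ is a $P_*(\kappa)$ matrix if
$$\xi^TM\xi+4\kappa\sum_i\max\{\xi_i(M\xi)_i,0\}\ge0\qquad\text{for all }\xi\in\mathbf R^n .$$
The least such $\kappa\ge0$ is the *handicap* of $M$.

Let $(x,s)$ be strictly feasible and $\mu>0$. For a kernel function $\psi$ put
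$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_i\psi(v_i),\qquad g=-\nabla\Psi(v),\qquad\delta=\tfrac12\|g\|.$$
The $\mu$-center is the point with $v=e$. The search direction is the unique solution [5, Cor. 2.1] of
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu vg. \tag{2.1}$$
The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x+d_s=g$. We write $h=d_s-d_x$. A step of size $\alpha$ gives
$$v_+^2=(v+\alpha d_x)(v+\alpha d_s)=\hat v^2-\tfrac14\alpha^2h^2,\qquad \hat v:=v+\tfrac12\alpha g. \tag{2.2}$$
All steps keep $x$ and $s$ positive. Hence $0<v_+\le\hat v$ and $\alpha|h|\le2\hat v$.

```
μ := 1;  (x,s) := the μ-center;
while nμ ≥ ε do                          (outer iteration)
    μ := (1 − θ)μ;                       (update)
    while Ψ(v) > τ do                    (inner iteration)
        solve (2.1) and choose α > 0;
        (x,s) := (x,s) + α(Δx,Δs);
```
FIGURE 1. The algorithm of [5], started on the central path.

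Let $f(\alpha)=\Psi(v_+)-\Psi(v)$, so that $f'(0)=-2\delta^2$. We consider three conditions on the step size:

- **(D)** $f(\alpha)\le0$;
- **(A)** $f(\alpha)\le-\sigma\alpha\delta^2$, for a fixed $\sigma\in(0,1]$;
- **(E)** $f(\alpha)\le\min\{0,f(\alpha/2)\}$.

Condition (A) is Armijo's. It is part of the Goldstein and Wolfe rules, and the default step of [5] satisfies it with $\sigma=1$ [5, Lem. 4.7]. Condition (E) holds for a global minimizer of $f$ and for its first local minimizer. Both (A) and (E) imply (D). Subject to these conditions, $\alpha$ may be chosen with full knowledge of the problem.

We fix $B\ge2$ and assume
$$0<\theta\le1-1/B,\qquad 1\le\tau\le Bn,\qquad 0<\epsilon\le1 .$$
We speak of *large updates* if $\theta\ge1/B$. We speak of *small updates* if $1/B\le n\theta^2\le B$ and $\tau\le B$. Finally, put
$$K=1+4\kappa,\qquad \ell=\log(Kn),\qquad\Lambda=\tau+n\theta^2,\qquad\eta=\sqrt{\Lambda/n}\le C .$$

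## 3. Properties of kernel functions

A kernel function is a $C^3$ function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at both ends. Of the four eligibility conditions in [2,5] we assume only the first two:
$$\xi\psi''(\xi)+\psi'(\xi)>0\quad(\xi<1),\qquad\psi'''(\xi)<0\quad(\xi>0). \tag{3.1}$$
Let $\rho:[0,\infty)\to(0,1]$ be the inverse of $-\frac12\psi'$ on $(0,1]$.

**Lemma 3.1.**

(a) *The function $\xi\psi'(\xi)$ is increasing. If $0<\nu\le\min\{\xi,1\}$, then $|\psi'(\xi)|\le\psi''(\nu)\min\{\xi,|\xi-1|\}$.*

(b) *If $\xi\ge1$, then $\psi'(\xi)^2\le2\psi''(1)\psi(\xi)$ and $(\xi-1)\psi'(\xi)\le2\psi(\xi)$.*

(c) *If $\max\{\xi,1\}\le\bar t$ and $\gamma=\psi''(\bar t)$, then $\gamma(\xi-1)^2\le2\psi(\xi)\le\psi'(\xi)^2/\gamma$.*

(d) *For all $\xi,\lambda>0$,*
$$-\xi\psi'(\xi)\le2\lambda\rho(\lambda)+\frac{\rho(\lambda)}{2\lambda}\psi'(\xi)^2,\qquad \lambda\rho(\lambda)\ge\rho(1)\min\{1,\lambda\}.$$

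*Proof.* Part (a) follows directly from (3.1). Parts (b) and (c) follow by integration from $1$, using $(\psi'^2)'=2\psi'\psi''$ and the concavity of $\psi'$.

For (d), if $\xi\ge\rho(\lambda)$, then (a) gives $-\xi\psi'(\xi)\le2\lambda\rho(\lambda)$. Otherwise $-\psi'(\xi)>2\lambda$, and the second term suffices. The last inequality holds because $\rho$ is decreasing and, by (a), $\lambda\rho(\lambda)$ is increasing. □

Define
$$R=\sqrt{\ell\Lambda}\;\rho\big(\sqrt{\Lambda/\ell}\big).$$
Part (d) with $\lambda=\sqrt{\Lambda/\ell}$ gives
$$1\le\min\{\ell,\sqrt{\ell\Lambda}\}\le CR. \tag{3.2}$$
It also gives, for any index set $W$ with $|W|\le C\ell$ and any collection of inner iterations,
$$\sum\alpha\le C,\quad\sum\alpha\|g\|^2\le C\Lambda\quad\Longrightarrow\quad\sum\alpha\sum_{j\in W}v_j\max\{g_j,0\}\le CR. \tag{3.3}$$
Here and below, a sum without an index runs over inner iterations.

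### 3.1. Seven kernel functions

Table 1 lists the kernel functions of [5], all of which satisfy (3.1). The parameter $r>1$, called $q$ in [5], is fixed.

| $i$ | $\psi_i(\xi)$ | Order of $\psi_i$ as $\xi\to0$ | Order of $1/\rho(\lambda)$ as $\lambda\to\infty$ |
|---|---|---|---|
| 1 | $\frac{\xi^2-1}2-\log\xi$ | $\log(1/\xi)$ | $\lambda$ |
| 2 | $\frac{\xi^2-1}2+\frac{\xi^{1-r}-1}{r(r-1)}-\frac{r-1}r(\xi-1)$ | $\xi^{1-r}$ | $\lambda^{1/r}$ |
| 3 | $\frac12(\xi-1/\xi)^2$ | $\xi^{-2}$ | $\lambda^{1/3}$ |
| 4 | $\frac{\xi^2-1}2+\exp(1/\xi-1)-1$ | $\exp(1/\xi)$ | $\log\lambda$ |
| 5 | $\frac{\xi^2-1}2-\int_1^\xi\exp(1/z-1)\,dz$ | $\xi^2\exp(1/\xi)$ | $\log\lambda$ |
| 6 | $\frac{\xi^2-1}2+\frac{\xi^{1-r}-1}{r-1}$ | $\xi^{1-r}$ | $\lambda^{1/r}$ |
| 7 | $\xi-1+\frac{\xi^{1-r}-1}{r-1}$ | $\xi^{1-r}$ | $\lambda^{1/r}$ |

TABLE 1. The kernel functions and their growth.

Direct differentiation shows that $\psi_1,\dots,\psi_6$ satisfy $\psi''\ge1$ and $\xi\psi''\ge\psi'$. The latter says that $\psi(\sqrt w)$ is convex in $w$. Moreover, $\psi_2,\dots,\psi_6$ satisfy
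$$\psi''\le C(1+\psi)^C,\qquad-\xi\psi'\le C(1+\psi)\log(2+\psi)\qquad(0<\xi\le1). \tag{3.4}$$

## 4. The test problem

From now on we assume
$$\log(Kn/\epsilon)\le n/40. \tag{4.1}$$
Put $H=Kn^3$ and $b_j=2H(2/3)^j$ for $j\ge0$. Let $m$ be the least integer with $b_{m+1}<\sqrt\epsilon/(nH)$. Then $m\le20\log(Kn/\epsilon)\le n/2$. Put $p=n-m$ and $b=(b_1,\dots,b_m)^T$.

Let $L$ be Murty's $m\times m$ matrix, with $1$ on the diagonal, $2$ below it and $0$ above it. The problem $\mathcal P(n,\kappa,\epsilon)$ is (1.1) with
$$M=\begin{pmatrix}L&2\sqrt{K/p}\;ee^T\\0&I_p\end{pmatrix},\qquad q=\begin{pmatrix}-Lb\\0\end{pmatrix}.$$
We call the first $m$ coordinates the *chain* and the others the *drivers*. The problem does not depend on $\psi$, $\theta$, $\tau$ or the step size rule.

**Lemma 4.1.** *The handicap of $M$ equals $\kappa$.*

*Proof.* Let $\xi\in\mathbf R^n$. A driver contributes $\xi_i(M\xi)_i=\xi_i^2\ge0$. With $S_1=\sum_{j\le m}\xi_j$ and $S_2=\sum_{i>m}\xi_i$, the chain contributes
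$$S_1^2+2\sqrt{K/p}\,S_1S_2\ge-\frac Kp S_2^2\ge-K\sum_{i>m}\xi_i^2 .$$
Hence $M$ is a $P_*(\kappa)$ matrix. To see that no smaller value works, take $\xi_i=1$ for $i>m$, $\xi_1=-\sqrt{Kp}$, and all other entries zero. □

For $1\le j\le m$ put $u_j=s_j+x_j$ and $z_j=s_j-x_j$. Also put
$$u_0=b_0+\sqrt{K/p}\sum_{i>m}(x_i+s_i).$$
The equation $s=Mx+q$ is equivalent to
$$s_i=x_i\quad(i>m),\qquad z_j=u_{j-1}-b_{j-1}-b_j\quad(j\le m). \tag{4.2}$$
Since $u_j^2=z_j^2+4\mu v_j^2$, the starting point is obtained by forward substitution.

For a driver we have $d_{x,i}=d_{s,i}$, that is, $h_i=0$. All drivers therefore keep a common value $v_i=t$. We write $y=t-1$. An update raises $y$ by at least $t\theta/2$, and an inner iteration gives
$$t_+=t-\tfrac12\alpha\psi'(t). \tag{4.3}$$
By Lemma 3.1(a),
$$y\ge0,\quad\alpha\psi''(1)\le1\quad\Longrightarrow\quad y_+\ge\exp(-\alpha\psi''(1))\,y. \tag{4.4}$$
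In the rest of the paper, every run is on $\mathcal P(n,\kappa,\epsilon)$ and satisfies (D).

**Lemma 4.2.** *An update raises $\sqrt\Psi$ by at most $C\sqrt n\,\theta$. There is a constant $\bar t\ge1$ such that throughout the run*
$$\Psi\le C\Lambda,\quad\|v\|\le Cn,\quad c\le t\le\bar t,\quad|y|\le C\eta,\quad c|y|\le|\psi'(t)|\le C|y|.$$
*A part of the run whose step sizes add up to at most $2$ contains at most $C\eta/\theta$ updates.*

*Proof.* Let $F(z)=\Psi(\exp(z)v)$. Lemma 3.1(b) gives $F'\le C\sqrt{nF}+2F$. An update corresponds to $z=-\frac12\log(1-\theta)\le B\theta/2$, and before it $F(0)\le\tau\le Bn$. Gronwall's inequality gives the first claim. With (D) it follows that $\Psi\le C\Lambda\le Cn$.

By convexity $\xi\le C(1+\psi(\xi))$, which bounds $\|v\|$. The claims on $t$ and $y$ follow from $p\psi(t)\le\Psi$ and Lemma 3.1.

In a part as described, the inner iterations change $y$ by at most $C\eta$ in total, by (4.3). Each update raises $y$ by at least $c\theta$. Since $|y|\le C\eta$, the last claim follows. □

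Define $\varphi_j\in(0,\pi)$ by $\cos\varphi_j=z_j/u_j$, so that $\sin\varphi_j=2\sqrt\mu\,v_j/u_j$. Let $a_j=\Delta u_j/\sqrt\mu$ for $0\le j\le m$.

**Lemma 4.3.** *We have $a_0=-\sqrt{Kp}\,\psi'(t)$ and, for $1\le j\le m$,*
$$\begin{pmatrix}a_j\\h_j\end{pmatrix}=\begin{pmatrix}\cos\varphi_j&\sin\varphi_j\\\sin\varphi_j&-\cos\varphi_j\end{pmatrix}\begin{pmatrix}a_{j-1}\\g_j\end{pmatrix}.$$
*In particular, the map $(a_0,g_1,\dots,g_m)\mapsto(h_1,\dots,h_m,a_m)$ is orthogonal, and $\|h\|^2\le a_0^2+\|g\|^2$.*

*Proof.* For a driver, $\Delta x_i+\Delta s_i=\sqrt\mu\,g_i$. This gives $a_0$. In the chain,
$$\Delta u_j=\frac{u_jg_j+z_jh_j}{2v_j},\qquad\Delta z_j=\frac{z_jg_j+u_jh_j}{2v_j},$$
and $\Delta z_j=\Delta u_{j-1}$ by (4.2). Thus
$$a_j\sin\varphi_j=g_j+h_j\cos\varphi_j,\qquad a_{j-1}\sin\varphi_j=g_j\cos\varphi_j+h_j .$$
Solving for $h_j$ and $a_j$ proves the lemma. □

So the handicap enters only through $a_0$. The next lemma is the key to the paper. It shows that, wherever the iterate lies, a fixed fraction of $a_0$ appears in $O(\ell)$ coordinates of $h$, up to an error $\|g\|$. Define the *window*
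$$W(\mu)=\{1\le j\le m:\ \sqrt\mu/H\le b_j\le H\sqrt\mu\},$$
which has at most $C\ell$ elements.

**Lemma 4.4.** *At every inner iteration, with $W=W(\mu)$,*
$$\tfrac25|a_0|\le\|h_W\|+\|g\|, \tag{4.5}$$
$$\alpha|a_0|\le5\|v_W\|+5\alpha\|g\|. \tag{4.6}$$

*Proof.* Since $\epsilon/n^2\le\mu\le1$, we have $W=\{j_0,\dots,j_1\}$ with $j_0\ge2$ and $b_{j_1+1}<\sqrt\mu/H$.

We first consider the coordinates before the window. Let $w_j=u_j-b_j$, so that $z_j=w_{j-1}-b_j$. From $|z_j|\le u_j\le|z_j|+2\sqrt\mu\,v_j$ we get
$$|w_j|\le|w_{j-1}|+2\sqrt\mu\,v_j .$$
Also $w_0\le2\sqrt{K\mu}\,\|v\|$. Hence, for all $j$,
$$|w_j|\le2\sqrt\mu(\sqrt K+\sqrt n)\|v\|\le\tfrac12H\sqrt\mu .$$
For $j<j_0$ this gives $u_j\ge|z_j|\ge\frac12H\sqrt\mu$, so $\sin\varphi_j\le4v_j/H$. Therefore
$$\prod_{j<j_0}\cos^2\varphi_j\ge1-16\|v\|^2/H^2\ge\tfrac12 .$$
Moreover $b_{j_0}>\frac23H\sqrt\mu$, and so $|z_{j_0}|\le\frac52b_{j_0}$.

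*Case 1: $\sin\varphi_j\ge3/5$ for some $j\in W$.* Using Lemma 4.3, write $h=h'+h''$, where $h'$ is produced by $a_0$ alone and $h''$ by $g_1,\dots,g_m$ alone. Orthogonality gives $\|h''\|\le\|g\|$. Furthermore,
$$\|h'_W\|^2=a_0^2\prod_{j<j_0}\cos^2\varphi_j\Big(1-\prod_{j\in W}\cos^2\varphi_j\Big)\ge\tfrac9{50}a_0^2 .$$
This implies (4.5).

*Case 2: $|\cos\varphi_j|>4/5$ for all $j\in W$.* If $j\in W$ and $|z_j|\le\frac52b_j$, then $0<u_j\le\frac{25}8b_j$. For $j<j_1$ it follows that
$$|z_{j+1}|=|u_j-\tfrac53b_j|\le\tfrac53b_j=\tfrac52b_{j+1}.$$
By induction, $u_{j_1}\le\frac{25}8b_{j_1}<5\sqrt\mu/H$. Hence $v_{j_1}<3/H$. Since $\xi\psi'(\xi)$ is increasing, $g_{j_1}\ge cH$. On the other hand, $|a_0|\le C\sqrt{Kn}$ by Lemmas 4.2 and 4.3. So $\|g\|\ge|a_0|$, and (4.5) holds again.

Finally, (2.2) gives $\alpha\|h_W\|\le2\|v_W\|+\alpha\|g\|$. Together with (4.5) this is (4.6). □

## 5. Analysis of the algorithm

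A *stretch* is a sequence of consecutive inner iterations whose step sizes add up to at most $2$. It may contain updates. A stretch is *leading* if it begins with the first inner iteration of an outer iteration. We write $N$ for the total number of inner iterations.

**Lemma 5.1.** *Suppose that all steps have $\alpha\le1$. Suppose that on every leading stretch $y\ge c\eta$ at each inner iteration, and $\sum\alpha^2a_0^2\le Q$. Then*
$$N\ge c\,\frac{K\sqrt{n\Lambda}}Q\log\frac n\epsilon .$$

*Proof.* We may assume that the run terminates. Group the outer iterations into consecutive blocks, closing a block after the first outer iteration in which its step sizes reach a total of $1$. Only the last block may be incomplete.

By Lemma 4.2, a block has at most $C\eta/\theta$ updates. The run has at least $\log(n/\epsilon)/(B\theta)$ updates. Hence there are at least $c\log(n/\epsilon)/\eta$ complete blocks.

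Each complete block contains a leading stretch with $\sum\alpha\ge1$. On it $a_0^2\ge cKn\eta^2=cK\Lambda$, so $\sum\alpha^2\le CQ/(K\Lambda)$. By the Cauchy–Schwarz inequality, the stretch has at least $cK\Lambda/Q$ iterations. Since $\Lambda/\eta=\sqrt{n\Lambda}$, the lemma follows. □

The next lemma provides values for $Q$.

**Lemma 5.2.** *For a stretch, let $W$ be the union of its windows, and let $E$ be the largest value of $|\sum_{j\in W}(v_j^2-1)|$ during it. Then $|W|\le C\ell$ and*
$$\sum\alpha^2a_0^2\le C\Big(E+\eta\ell+\sum\alpha\sum_{j\in W}v_j\max\{g_j,0\}+\sum\alpha^2\|g\|^2\Big).$$

*Proof.* By Lemma 4.2, $\mu$ changes only by a bounded factor during the stretch. This bounds $|W|$.

By (2.2), an inner iteration changes $\|v_W\|^2$ by
$$\alpha\,v_W^Tg_W+\tfrac14\alpha^2\big(\|g_W\|^2-\|h_W\|^2\big).$$
The updates raise $\|v_W\|^2$ by at most $C\eta(\ell+E)$ in total. The net change over the stretch is at least $-2E$. This bounds $\sum\alpha^2\|h_W\|^2$ by the right-hand side of the claim. Now use $a_0^2\le\frac{25}2(\|h_W\|^2+\|g\|^2)$, which follows from (4.5). □

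### 5.1. Steps with Armijo decrease

Let $\gamma=\psi''(\bar t)$ and $P=2\psi''(1)/(\sigma\gamma)$.

**Lemma 5.3.** *Let $\kappa\ge n^C$, and consider an initial part of a run in which all steps satisfy* (A). *There is a constant $A$ such that, up to the start of the next inner iteration,*
$$t\ge1,\qquad v\le te,\qquad(\Psi/\Lambda)^P\le Ay/\eta. \tag{5.1}$$
*Each inner iteration of this part, and the next one, starts with $|a_0|\ge c\sqrt K\,n^{-P}$. Each step of this part satisfies $\alpha\le\kappa^{-1/3}$ and $\hat v\le t_+e$.*

*Proof.* We use induction. At the start $v=e$, so (5.1) holds.

An update preserves the first two inequalities. By Lemma 4.2 it raises $\sqrt{\Psi/\Lambda}$, which is bounded, by at most $C\theta/\eta$. Hence it raises $(\Psi/\Lambda)^P$ by at most $C\theta/\eta$. It raises $y$ by at least $\theta/2$. So a large enough $A$ preserves the third inequality.

At the start of an inner iteration, $\Psi>1$ and $\Lambda\le Cn$. Thus $y\ge c\eta n^{-P}$, which gives the bound on $a_0$.

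Since $v\le\bar te$, Lemma 3.1(c) gives $\delta^2\ge\gamma\Psi/2$. Condition (A) implies $\sigma\alpha\delta^2\le\Psi$. Therefore $\alpha\|g\|\le C\sqrt n$ and $\alpha\|g\|^2\le Cn$. Now (4.6) gives
$$\alpha\le Cn^{P+1/2}/\sqrt K\le\kappa^{-1/3}.$$
Consequently $\alpha\|g\|\le\sqrt{Cn\alpha}\le1$ and $\alpha\psi''(1/2)\le1$.

The map $\xi\mapsto\xi-\frac12\alpha\psi'(\xi)$ is then increasing on $[1/2,\infty)$, and it fixes $1$. So $t_+\ge1$, and $\hat v_i\le t_+$ whenever $v_i\ge1/2$. If $v_i<1/2$, then $\hat v_i\le1\le t_+$.

Finally, (A) gives $\Psi(v_+)\le\exp(-\sigma\gamma\alpha/2)\Psi(v)$. By (4.4) and the choice of $P$, the third inequality of (5.1) is preserved. □

**Lemma 5.4.** *In the setting of Lemma 5.3, every stretch in that part of the run satisfies*
$$\sum\alpha^2(a_0^2+\|g\|^2)\le CR .$$

*Proof.* By Lemma 4.2, the updates in the stretch raise $\Psi$ by at most $C(\eta/\theta)\sqrt{n\Lambda}\,\theta=C\Lambda$ in total. So (A) gives $\sum\alpha\|g\|^2\le C\Lambda$. It follows that $\sum\alpha^2\|g\|^2\le C\Lambda\kappa^{-1/3}\le1$.

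Since $v\le\bar te$, Lemma 3.1(c) gives $E\le C\min\{\ell,\sqrt{\ell\Lambda}\}$. The same bound holds for $\eta\ell$, because $\ell\le n$. The claim now follows from Lemma 5.2, (3.2) and (3.3). □

### 5.2. Exact line search

Condition (E) is different from (A). We show that on the test problem it implies (A) with $\sigma=1/2$, under the hypotheses below. Put $\nu=\min\{1,\min_iv_i\}$.

**Lemma 5.5.** *Let $\psi(\sqrt w)$ be convex in $w$, and let $\kappa\ge n^C$. Suppose that all previous steps satisfied* (A) *with $\sigma=1/2$, and that now $\psi''(\nu)\le\kappa^{1/4}$. Then a step satisfying* (E) *satisfies* (A) *with $\sigma=1/2$.*

*Proof.* Lemmas 3.1(a) and 5.3 give $\|g\|\le C\sqrt n\,\kappa^{1/4}\le|a_0|/10$. So (4.6) yields $\alpha\le10\|v\|/|a_0|\le\kappa^{-1/3}$. Hence $\alpha\psi''(\nu)\le\kappa^{-1/12}$.

By Lemma 3.1(a), the vector $\tilde v=\sqrt{v^2+\alpha vg/3}$ is well defined. Its entries are $\tilde v_i=v_i+\beta_i\alpha g_i$ with $1/7\le\beta_i\le1/5$, and $\tilde v_i$ lies between $v_i$ and $1$. Taylor's theorem gives
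$$\psi(\tilde v_i)-\psi(v_i)\le-\beta_i\alpha g_i^2\big(1-\tfrac12\beta_i\alpha\psi''(\nu)\big)\le-\tfrac18\alpha g_i^2 .$$
Write $v(\alpha)$ for $v_+$. By (2.2),
$$v(\alpha/2)^2=\tfrac14v(\alpha)^2+\tfrac34\tilde v^2 .$$
Condition (E) and convexity now give
$$f(\alpha)\le f(\alpha/2)\le\tfrac14f(\alpha)+\tfrac34\big(\Psi(\tilde v)-\Psi(v)\big).$$
Thus $f(\alpha)\le\Psi(\tilde v)-\Psi(v)\le-\frac18\alpha\|g\|^2=-\frac12\alpha\delta^2$. □

For $\psi_2,\dots,\psi_6$, the bound on $\psi''(\nu)$ follows from (3.4) and $\Psi\le Cn$. The logarithmic barrier is too weak for this argument and needs a separate one.

**Lemma 5.6.** *Let $\psi=\psi_1$, $\eta\le c$ and $\log\kappa\ge C\log^2n$. Suppose that all previous steps satisfied* (A) *with $\sigma=1/2$ and started with $\psi''(\nu)\le\kappa^{1/4}$. Then $\psi''(\nu)\le\kappa^{1/4}$ at the present inner iteration.*

*Proof.* Put $\omega_i=\psi(\min\{v_i,1\})$ and $\beta=1/(20\log n)$, and define
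$$\Phi(\omega)=\frac1\beta\log\sum_i\exp(\beta\omega_i).$$
Then $\psi(\nu)\le\Phi\le\psi(\nu)+20\log^2n$. Updates do not increase $\Phi$. The gradient $\pi$ of $\Phi$ is a probability vector, so its largest entry $\pi_*$ is at least $1/n$.

*One step.* Consider a previous step. Let $g^+=\max\{g,0\}$ and $S=y\alpha^2\|h\|^2/4$. The function $\psi(\min\{\xi,1\})$ is convex and nonincreasing, and $v_+\le\hat v$. Hence
$$\zeta:=\omega_+-\omega+\tfrac12\alpha(g^+)^2\ge0 .$$
The function $\psi(\max\{\xi,1\})$ is convex too. For $\xi\le t$, its derivative with respect to $\xi^2$ is at most $\frac12(1-t^{-2})\le y$. Since $\hat v\le te$, equation (2.2) gives
$$f(\alpha)\ge\sum_i\zeta_i-\tfrac12\alpha\|g\|^2-S .$$
By (A), $\sum_i\zeta_i\le\frac38\alpha\|g\|^2+S$. Split $\zeta=\zeta'+\zeta''$ into nonnegative vectors whose entries sum to at most $\frac38\alpha\|g\|^2$ and $S$, respectively.

Put $d=\zeta'-\frac12\alpha(g^+)^2$. Then
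$$\|d\|_\infty\le\alpha\|g\|^2\le Cn\kappa^{-1/12}\le\frac1{100n}.$$
The second derivative of $\Phi$ in the direction $d$ is at most $\beta\|d\|_\infty^2$. Therefore
$$\Phi(\omega_+)\le\Phi(\omega+d)+S\le\Phi(\omega)+S+\pi^Td+\tfrac1{100}\pi_*\alpha\|g\|^2. \tag{5.2}$$
In particular, $\Phi(\omega_+)\le\Phi(\omega)+S+1$.

Suppose that the step started with $\nu\le n^{-2}$. Then $\|g\|^2\ge\nu^{-2}/2\ge n^4/2$. The coordinates with $v_i>n\nu$ contribute at most $\nu^{-2}/n+Cn\le\|g\|^2/50$ to $\|g\|^2$. The other coordinates have $g_i\ge0$ and $\omega_i\ge\psi(\nu)-\log n$, hence $\pi_i\ge0.95\pi_*$. So
$$\pi^Td\le\big(\tfrac38-\tfrac12\cdot0.95\cdot0.98\big)\pi_*\alpha\|g\|^2\le-0.09\,\pi_*\alpha\|g\|^2 .$$
By (5.2), such a step satisfies
$$\Phi(\omega_+)\le\Phi(\omega)+S-n^2\alpha. \tag{5.3}$$

*Summation.* If $\nu>n^{-2}$ at present, then $\psi''(\nu)=1+\nu^{-2}\le\kappa^{1/4}$. Otherwise take the last inner iteration that started with $\nu>n^{-2}$. It exists, because the first one starts with $\nu=1$. At its start, $\Phi\le C\log^2n$. Let $T$ be the total size of the steps taken after it.

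For $\psi_1$ we have $2\lambda\rho(\lambda)\le1$, so $R\le\ell/2$. By Lemmas 4.3 and 5.4, $\sum S\le C\eta\ell$ on each stretch. The steps in question, including that last one, form at most $T+2$ stretches. Hence (5.2) and (5.3) show that at present
$$\Phi\le C\log^2n+C\eta\ell(T+2)-n^2T\le C\log^2n+C\eta\ell .$$
Since $\ell\le2\log\kappa$, the hypotheses give $\log(1/\nu)\le\Phi+\frac12\le\frac1{10}\log\kappa$. This proves the lemma. □

## 6. Iteration bounds

In Theorems 6.1–6.3 the algorithm of Figure 1 is applied to $\mathcal P(n,\kappa,\epsilon)$. The parameter assumptions of Section 2, condition (4.1) and $n\ge C$ remain in force.

**Theorem 6.1.** *Let $\psi$ satisfy* (3.1) *and let $\kappa\ge n^C$. If all steps satisfy* (A), *then*
$$N\ge c\,\kappa\,\frac{\sqrt{n/\ell}}{\rho\big(\sqrt{\Lambda/\ell}\big)}\,\log\frac n\epsilon\ \ge\ c\,\kappa\sqrt{n/\ell}\,\log\frac n\epsilon. \tag{6.1}$$

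*Proof.* Consider the first inner iteration after an update. There $y\ge\theta/2$. Since $\Psi>\tau$, (5.1) also gives $y\ge c\eta(\tau/\Lambda)^P$. One of $n\theta^2$ and $\tau$ is at least $\Lambda/2$, so in either case $y\ge c\eta$.

By (4.4), $y\ge c\eta$ holds on every leading stretch. By Lemmas 5.3 and 5.4, Lemma 5.1 applies with $Q=CR$. This gives (6.1). □

**Theorem 6.2.** *Suppose that all steps satisfy* (E). *Then* (6.1) *holds in each of the following cases:*

(a) *$\psi$ is one of $\psi_2,\dots,\psi_6$, and $\kappa\ge n^C$;*

(b) *$\psi=\psi_1$, $\theta\le c$, $\tau\le cn$ and $\log\kappa\ge C\log^2n$.*

*Proof.* By induction, every inner iteration starts with $\psi''(\nu)\le\kappa^{1/4}$ and satisfies (A) with $\sigma=1/2$. The first property comes from (3.4) in case (a) and from Lemma 5.6 in case (b). The second comes from Lemma 5.5. Now apply Theorem 6.1. □

The next theorem requires no sufficient decrease.

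**Theorem 6.3.** *Suppose only that all steps satisfy* (D) *and $\alpha\le1$.*

(a) *For small updates, any $\psi$ satisfying* (3.1), *and $\kappa\ge C\log n$,*
$$N\ge c\,\kappa\sqrt{n/\ell}\,\log(n/\epsilon).$$

(b) *For large updates, $\psi\in\{\psi_2,\dots,\psi_6\}$, and $\kappa\ge n^C$,*
$$N\ge c\,\kappa\log(n/\epsilon)/\log n .$$

*Proof.* In both cases $\eta\le C\theta$ and $\sqrt n\,\theta\ge c$. Let $D\ge1$ bound $\|g\|$ and $\max_iv_i$ over the run. In case (a) we have $\Psi\le C$, so we may take $D=C$. In case (b) we may take $D=n^C$, by (3.4) and Lemma 3.1(a). The hypothesis on $\kappa$ thus ensures $K\ge C\ell D^6$.

By (4.6), $\alpha|a_0|\le C\sqrt\ell D$. So an inner iteration changes $y$ by at most $C\sqrt\ell D/\sqrt{Kn}\le\theta/8$. It decreases $y$ only when $y>0$. Hence $y\ge-\theta/8$ always, and $y\ge\theta/4$ after each update.

As long as $y\ge\frac14\theta\exp(-2\psi''(1))$, we have $|a_0|\ge c\sqrt K$. Then
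$$\alpha\le C\sqrt{\ell/K}\,D\le\min\{D^{-2},1/\psi''(1)\}.$$
By (4.4), this lower bound on $y$ persists on every leading stretch. On such a stretch we therefore have $\sum\alpha^2\|g\|^2\le2$.

In case (a), each of $E$, $\eta\ell$ and $\sum_{j\in W}v_j|g_j|$ is at most $C\sqrt\ell$. So Lemma 5.2 gives $Q=C\sqrt\ell$. In case (b), $\psi''\ge1$ gives $E\le Cn$, and (3.4) gives $\sum_{j\in W}v_j\max\{g_j,0\}\le Cn\log n$. So $Q=Cn\log n$. Lemma 5.1 completes the proof. □

For a single large update, $\kappa$ need not grow with $n$.

**Theorem 6.4.** *Let $\psi$ satisfy* (3.1). *Let $1/B\le\theta\le1-1/B$, $1\le\tau\le cn$, $\kappa\ge C$ and $\ell\le n/40$. If all steps satisfy* (A), *then the first outer iteration on $\mathcal P(n,\kappa,1)$ has at least*
$$c\,\kappa\,\frac{\sqrt{n/\ell}}{\rho\big(\sqrt{\Lambda/\ell}\big)}$$
*inner iterations.*

*Proof.* Here $m\le20\ell$ and $cn\le\Lambda\le Cn$. After the first update, $v=(1+y_0)e$ with $c\le y_0\le C$. The inner loop cannot stop while $y\ge y_0/2$, because $p\psi(1+y_0/2)>\tau$. Consider the inner iterations up to and including the first one that makes $y<y_0/2$. We may assume that there are finitely many.

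In these iterations $\|g\|^2\ge cn$ and $a_0^2\ge cKn$. By (4.3), $T:=\sum\alpha\ge c$. By (A), $\sum\alpha\|g\|^2\le Cn$. Hence $T\le C$ and $\sum\alpha\|g\|\le C\sqrt n$. Since $v_+\le\hat v$, it follows that $\|v\|\le C\sqrt n$ throughout. So (4.6) gives $\alpha\le C/\sqrt K$.

Next we bound the decrease in each coordinate. If $v_i\ge1$, then convexity, (2.2) and Lemma 3.1(a) give
$$\psi(v_i)-\psi(v_{+,i})\le\frac{\psi'(v_i)}{v_i}(v_i^2-v_{+,i}^2)\le\alpha g_i^2+C\alpha^2h_i^2 .$$
By Lemma 3.1(b), the sum of $g_i^2$ over these coordinates is at most $Cn$. If $v_i<1$, then $i\le m$, and the monotonicity of $\xi\psi'(\xi)$ gives
$$\psi(v_i)-\psi(v_{+,i})\le v_ig_i\log\Big(1+\frac{\alpha g_i}{2v_i}\Big)\le\frac\sigma8\alpha g_i^2+Cv_ig_i .$$

Put $X=\sum\alpha^2\|h\|^2$, $Y=\sum\alpha^2\|g\|^2$ and $Z=\sum\alpha^2$. Insert the two estimates in (A), multiply by $\alpha$, and sum over the iterations. With (3.3) this gives
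$$Y\le C\big(R+nZ+X/\sqrt K\big).$$
Summing (2.2) over the chain and over the iterations, and using (3.2) and (3.3), gives $X\le Y+CR$. For $K$ large, the two inequalities imply $X+Y\le C(R+nZ)$.

By (4.5), $KnZ\le C(X+Y)$. So $KnZ\le CR$ for $K$ large. The number of iterations is at least $T^2/Z\ge cKn/R$, which proves the theorem. □

### 6.1. Application to the seven kernel functions

Put $\bar n=n/\ell$. For large updates $\Lambda/\ell\ge c\bar n$, so (6.1) can be evaluated from the last column of Table 1. Table 2 compares the result with the upper bounds in [5, Table 2]. Those hold for the default step, and for every step that decreases $\Psi$ at least as much.

| $i$ | Large-update, lower | Large-update, upper [5] | Small-update, lower | Small-update, upper [5] |
|---|---|---|---|---|
| 1 | $\bar n$ | $n$ | $\sqrt{\bar n}$ | $\sqrt n$ |
| 2, 6 | $\bar n^{\frac{r+1}{2r}}$ | $n^{\frac{r+1}{2r}}$ | $\sqrt{\bar n}$ | $\sqrt n$ |
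| 3 | $\bar n^{2/3}$ | $n^{2/3}$ | $\sqrt{\bar n}$ | $\sqrt n$ |
| 4, 5 | $\sqrt{\bar n}\log\bar n$ | $\sqrt n\log^2n$ | $\sqrt{\bar n}$ | $\sqrt n$ |
| 7 | $\bar n^{\frac{r+1}{2r}}$ | $n$ | $\sqrt{\bar n}$ | $\sqrt n$ |

TABLE 2. Orders of the iteration bounds, divided by $\kappa\log(n/\epsilon)$. The lower bounds are those of Theorem 6.1.

Since $\ell\le2\log\kappa$ in Theorem 6.1, the two sides agree up to powers of $\log\kappa$, except for large updates with $\psi_7$.

## 7. Concluding remarks

For a fixed kernel function and $\kappa\ge n^C$, subject to (4.1), no step size rule with Armijo decrease improves the factor $1+2\kappa$ of [5] by more than logarithms. The same is true of exact line search in the cases of Theorem 6.2.

The contrast with [9] is sharpest when $n$ is a large multiple of $\log\kappa$ and $\epsilon=1$. Then (6.1) gives $\Omega(\kappa)$ iterations, while the bound of [9] is $\sqrt\kappa$ times a power of $\log\kappa$.

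The test problems are easy in other respects. They are triangular after a permutation. By the proof of Lemma 4.1, they become monotone when the last $p$ rows are multiplied by $K$, so their optimized handicap in the sense of [6] is zero.

Several cases are not settled here. We do not close the logarithmic gaps, nor the gap in $n$ for large updates with $\psi_7$. Theorem 6.3(b) does not cover $\psi_1$ or $\psi_7$. Our results say nothing about kernel functions that vary with $n$ or $\kappa$, thresholds $\tau<1$, or steps that increase $\Psi$.
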